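# Two Computational Thresholds in LLM Supervised Fine-Tuning and Preference Learning – Beyond the Convex Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint post-training minimizes a weighted sum of the direct preference optimization (DPO) loss, with weight $\lambda$, and the supervised fine-tuning (SFT) loss. Its convergence theory treats the policy as one softmax over complete responses. Language models normalize token by token, which makes DPO nonconvex even when only the output layer is trained. We determine which trade-offs can still be reached efficiently. When the SFT data cover the compared responses and the reference model fits the SFT data, there are two sharp thresholds $\lambda_{\rm cvx}<\lambda_{\rm alg}$. Up to $\lambda_{\rm cvx}$, output-layer training is convex. Beyond it, reaching a constant optimality gap is NP-hard. Up to $\lambda_{\rm alg}$, the joint problem nevertheless reduces to $O(1/\varepsilon)$ rounds of SFT on resampled data, for every architecture. Beyond $\lambda_{\rm alg}$, no efficient learner can match the best output layer, whatever model it returns, assuming that learning parities with noise is hard. Both lower bounds use two-token responses.

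## 1 Introduction

Post-training of large language models (LLMs) combines SFT with a preference objective such as DPO (Rafailov et al., 2023). Fernando et al. (2024) showed that running the two stages in sequence can leave a constant gap to the optimal trade-off. They proposed ALRIGHT, which takes a DPO step with probability $\lambda$ and an SFT step otherwise, and proved that it converges to the optimal trade-off for every $\lambda$.

Their proof uses a log-linear policy over complete responses, which is meant to describe training of the output layer. In that model the normalizers of the chosen and rejected responses cancel, so DPO is convex. In an autoregressive model the two responses pass through different prefixes, and their normalizers do not cancel. The model is therefore exact for one-token responses but not for longer ones. This leaves open which SFT–DPO trade-offs can be reached for a language model.

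**Our contributions.** Let $\beta$ be the DPO parameter, and let $C$ measure how well the SFT data cover the preference data. When preference pairs are sampled from the SFT distribution, $C=2$. Define

$$
\lambda_{\rm cvx}=\frac1{1+\beta C},\qquad \lambda_{\rm alg}=\frac1{1+\beta C\kappa_*},\qquad\text{where}\quad \frac{\kappa_*}{1-\kappa_*}=\Big(\frac{2\kappa_*+1}{2\kappa_*-1}\Big)^{\beta},\quad \kappa_*\in(\tfrac12,1). \tag{1}
$$

**C1) A sharp threshold for direct training.** For $\lambda\le\lambda_{\rm cvx}$, the joint objective is convex in the output layer at every response length, and ALRIGHT converges. For every $\lambda\in(\lambda_{\rm cvx},1)$, finding an output layer within a constant of the optimum is NP-hard.

**C2) A reduction to SFT that goes past convexity.** For $\lambda\le\lambda_{\rm alg}$, any procedure that solves SFT for a policy class also solves joint post-training against that class. The output is an ensemble. The number of SFT calls does not depend on the architecture, dimension, vocabulary or response length.

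**C3) A matching lower bound for all efficient learners.** For every $\lambda>\lambda_{\rm alg}$, matching the best output layer is as hard as learning parities with noise, although SFT on the same class is convex. This range includes $\lambda=1$, the DPO stage of a sequential pipeline.

**Technical challenges.** The joint gradient is an SFT gradient with signed weights, and convexity needs these weights to be nonnegative at every policy. An algorithm needs this only at the policies it visits. We prove a maximum principle: clipping the likelihood ratio to an explicit interval never increases a relaxed form of the loss. The weights are nonnegative throughout that interval exactly when $\lambda\le\lambda_{\rm alg}$. For the converse, we build a chain of comparisons whose optimum approaches both ends of the interval, and hide a parity behind the resulting negative weight.

## 2 Preliminaries

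*Model.* Prompts $x$ come from a finite set, and responses $y$ are strings of $H$ tokens. For a policy $\pi$, write $L_\pi(x,y)=-\log\pi(y|x)$. A policy class $\Pi$ is any set of policies with full support. The *output-layer class* $\Pi_{\rm out}$ consists of

$$
\pi_W(y|x)=\prod_{j=1}^H\operatorname{softmax}\big(W\phi(x,y_{<j})\big)_{y_j},\qquad \|W\|_F\le R,
$$

where the features are fixed and satisfy $\|\phi\|\le\Phi$.

*DPO.* Let $P$ be a distribution of triples $(x,y_w,y_l)$, where $y_w$ is chosen and $y_l$ is rejected. Let $P_w$ and $P_l$ be the laws of $(x,y_w)$ and $(x,y_l)$. For a function $v$, write $v_w=v(x,y_w)$ and $v_l=v(x,y_l)$. Let $\sigma$ be the sigmoid and $\operatorname{sp}(t)=\log(1+e^t)$. Given a reference $\pi_{\rm ref}$, put $\rho_\pi=\pi/\pi_{\rm ref}$ and

$$
h_\rho=\beta\log(\rho_w/\rho_l),\qquad f_{\rm DPO}(\pi)=\mathbb E_P\operatorname{sp}(-h_{\rho_\pi}).
$$

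*SFT.* Let $\mu$ be a distribution of pairs $(x,y)$, and let $f_{\rm SFT}(\pi)=\mathbb E_\mu L_\pi$. The *reference error* is

$$
\Delta=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\mu(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).
$$

We assume that it is finite.

**Assumption 2.1 (Coverage).** For some $C\ge2$ and some distribution $\mu_0$,

$$
\mu=\tfrac1C(P_w+P_l)+\big(1-\tfrac2C\big)\mu_0 .
$$

The learner can sample from $P$ and $\mu_0$.

Thus a fraction $2/C$ of the SFT data is distributed like the compared responses, with the labels removed. If both the pairs and the SFT data are drawn from $\pi_{\rm ref}$ on the same prompt distribution, then $C=2$ and $\Delta=0$. We do not assume that the two responses of a pair are independent, or that the labels follow any model.

*Performance metric and trade-off.* Let

$$
f_{{\rm Mix},\lambda}=\lambda f_{\rm DPO}+(1-\lambda)f_{\rm SFT},\qquad G_\lambda(\pi;\Pi)=f_{{\rm Mix},\lambda}(\pi)-\inf_{\Pi}f_{{\rm Mix},\lambda},\qquad \kappa=\frac{1-\lambda}{\lambda\beta C}.
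$$

The policy $\pi$ need not lie in $\Pi$. The condition $\lambda\le\lambda_{\rm cvx}$ means $\kappa\ge1$, and $\lambda\le\lambda_{\rm alg}$ means $\kappa\ge\kappa_*$. For $\kappa>\frac12$,

$$
\kappa\ge\kappa_*\iff \sigma\Big(\beta\log\frac{2\kappa+1}{2\kappa-1}\Big)\le\kappa . \tag{2}
$$

Indeed, the sigmoid term decreases from $1$ to $\frac12$ as $\kappa$ grows. This also shows that $\kappa_*$ exists and is unique. In complexity statements, $\beta,C,\lambda$ are fixed rationals, and real arithmetic is carried to polynomially many bits.

## 3 Direct Training of Autoregressive Policies

### 3.1 Loss of convexity

*A toy illustration.* Take one prompt, two binary tokens and a uniform reference. Let $P$ be uniform on the comparisons $00\succ10$ and $01\succ11$, and let $\mu$ be uniform, so that $C=2$. Let $t$ be the logit of the first token. Let the second token have logit $s$ after a $1$ and logit $0$ after a $0$. Then

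$$
\partial_s^2f_{{\rm Mix},\lambda}\big|_{s=0}=\frac{1-\lambda}8-\frac{\lambda\beta}4\sigma(\beta t)+\frac{\lambda\beta^2}4\sigma'(\beta t)\ \xrightarrow{\,t\to\infty\,}\ \frac{1-\lambda-2\lambda\beta}8 .
$$

So the objective is nonconvex whenever $\lambda>1/(1+2\beta)$. The negative curvature comes from the rejected responses, and only SFT weight on those responses offsets it.

### 3.2 Theoretical analysis of the first threshold

**Theorem 3.1 (Upper bound for ALRIGHT).** Suppose $P_l\le C\mu$ and $\lambda\le\lambda_{\rm cvx}$. For every reference and every $H$, the map $W\mapsto f_{{\rm Mix},\lambda}(\pi_W)$ is convex. Let $M=\sqrt2\max(1,2\beta)H\Phi$. Projected ALRIGHT with step sizes $2R/(M\sqrt t)$ satisfies, for $T>1$,

$$
\mathbb E\,G_\lambda(\pi_{W_T};\Pi_{\rm out})\le \frac{4RM(2+\log T)}{\sqrt T}.
$$

Nonconvexity alone would not exclude a better optimizer. The next theorem does.

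**Theorem 3.2 (Lower bound for direct training).** Fix $\beta>0$, $C\ge2$ and $\lambda\in(\lambda_{\rm cvx},1)$. There is $c>0$ such that finding $\pi_W\in\Pi_{\rm out}$ with $G_\lambda(\pi_W;\Pi_{\rm out})\le c$ is NP-hard under Assumption 2.1. This holds even on instances with all of the following properties:

- Responses consist of two binary tokens.
- $\Phi=O(1)$ and $R=O(\sqrt d)$, where $d$ is the feature dimension.
- $\pi_{\rm ref}\in\Pi_{\rm out}$ and $\Delta=0$.
- The responses of a pair are independent draws from $\pi_{\rm ref}$, ranked by a reward with ties broken at random.

## 4 Joint Post-training by Reweighted SFT

### 4.1 A reduction for every architecture

An *$\varepsilon$-accurate SFT learner* for $\Pi$ takes samples from any distribution $\nu$ of pairs $(x,y)$. It returns a full-support policy $\pi$ whose loss $\mathbb E_\nu L_\pi$ exceeds $\inf_{\pi'\in\Pi}\mathbb E_\nu L_{\pi'}$ by at most $\varepsilon$ in expectation. For $\Pi_{\rm out}$, averaged projected SGD is such a learner and uses $O((H\Phi R/\varepsilon)^2)$ samples.

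Given a margin function $h(x,y_w,y_l)$, define a distribution $\nu_h$ as follows. With probability $1-2/C$, draw from $\mu_0$. Otherwise draw a triple from $P$, and

$$
\text{keep }(x,y_w)\text{ with probability }\frac12+\frac{\sigma(-h)}{2\kappa},\quad\text{and keep }(x,y_l)\text{ otherwise.} \tag{3}
$$

This rule is valid when $\sigma(-h)\le\kappa$.

> **Algorithm 1: REWEIGHT**
>
> 1. Set $\rho_\pm=1\pm\frac1{2\kappa}$ and $\rho_0\equiv1$.
> 2. For $t=0,\dots,T-1$:
>    - Run the SFT learner on $\nu_h$ with $h=h_{\rho_t}$, and call its output $\pi_t$.
>    - With $\alpha_t=\frac2{t+4}$, set $\rho_{t+1}=\operatorname{clip}_{[\rho_-,\rho_+]}\big((1-\alpha_t)\rho_t+\alpha_t\min(\pi_t/\pi_{\rm ref},2)\big)$.
> 3. Output $\hat\pi(y|x)\propto\pi_{\rm ref}(y|x)\,\rho_T(x,y)$.

By (2), rule (3) is valid in every round when $\lambda\le\lambda_{\rm alg}$. Evaluating $\rho_t$ takes one likelihood evaluation per stored model. The output can be sampled exactly by rejection, using at most $\rho_+/\rho_-$ draws from $\pi_{\rm ref}$ on average.

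**Theorem 4.1 (Upper bound for REWEIGHT).** Suppose Assumption 2.1 holds and $0<\lambda\le\lambda_{\rm alg}$. For every class $\Pi$, Algorithm 1 with an $\varepsilon$-accurate SFT learner satisfies

$$
\mathbb E\,G_\lambda(\hat\pi;\Pi)\le(1-\lambda)\left(\varepsilon+\frac{32(\beta+2)}{\rho_-^2(T+4)}+2\Delta+2\sqrt{2\Delta}\right).
$$

**Remark.** Since $\rho_-\ge1-1/(2\kappa_*)$, the number of calls needed depends only on $\beta$ and the accuracy. For $\lambda_{\rm cvx}<\lambda\le\lambda_{\rm alg}$ and $\Delta=0$, a near-optimal output layer is NP-hard to find. An ensemble that performs as well can still be trained in polynomial time.

### 4.2 Optimality of the second threshold

We use the standard assumption that learning parities with noise (LPN) is hard (Blum et al., 1993), in its decisional form. Let $s,u$ be uniform in $\{0,1\}^n$ and $e\sim\mathrm{Bern}(\eta)$, with $s$ fixed across samples. The assumption is that, for every constant $\eta\in(0,\frac12)$, no polynomial-time algorithm distinguishes samples $(u,\langle s,u\rangle+e \bmod 2)$ from uniform ones with constant advantage.

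Call a setting *LPN-hard* if the following holds under this assumption. There are $c>0$ and instances with $H=2$, whose dimension, vocabulary, $\Phi$ and $R$ are polynomial in $n$, on which no polynomial-time learner guarantees $\mathbb E\,G_\lambda(\hat\pi;\Pi_{\rm out})\le c$. The learner knows $\phi$ and $\pi_{\rm ref}$ and draws samples. It may return any policy whose probabilities are computable in polynomial time. For $H=2$ this includes the output of Algorithm 1.

**Theorem 4.2 (Lower bound for all efficient learners).** Fix $\beta>0$ and $C\ge2$, and consider instances satisfying Assumption 2.1 with $\Delta=0$.

(a) Every $\lambda\in(\lambda_{\rm alg},1]$ is LPN-hard.

(b) Let $\kappa_0\in(\frac12,\kappa_*)$ solve $\kappa_0=\sigma(\beta\log(1/\kappa_0))$, and put $\lambda_{\rm ind}=1/(1+\beta C\kappa_0)$. Every $\lambda\in(\lambda_{\rm ind},1]$ is LPN-hard even when the responses of a pair are independent draws from $\pi_{\rm ref}$.

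### 4.3 The roles of the reference and the rejected responses

Without an accurate reference, the two thresholds coincide. If SFT uses only the chosen responses, no positive DPO weight is tractable in general.

**Theorem 4.3.** In (a) and (b), Assumption 2.1 holds and the reference is arbitrary.

(a) Suppose $0<\lambda\le\lambda_{\rm cvx}$ and $|h_{\rho_\pi}|\le B$ for all $\pi\in\Pi$. Then $T\ge1$ calls to an $\varepsilon$-accurate SFT learner with outputs in $\Pi$ give a mixture $\hat\pi$ with

$$
\mathbb E\,G_\lambda(\hat\pi;\Pi)\le(1-\lambda)\varepsilon+\frac{2\lambda B^2}{T+2}.
$$

(b) Every $\lambda\in(\lambda_{\rm cvx},1]$ is LPN-hard.

(c) If instead $\mu=P_w$, every $\lambda\in(0,1]$ is LPN-hard.

## 5 Related Work

**Trade-off between SFT and preference learning.** The objective, the metric and ALRIGHT are those of Fernando et al. (2024). Adding a likelihood term on the chosen responses to DPO is common (Pang et al., 2024), and Liu et al. (2024) give such a term a statistical justification. Theorem 4.3(c) shows that it does not by itself make the problem tractable.

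**Convexity.** Convexity of the preference likelihood underlies analyses of linear models (Zhu et al., 2023) and of tabular DPO (Y. Chen et al., 2026). H. Chen et al. (2026) contrast the convexity of SFT in the logits with the nonconvexity of PPO. Tajwar et al. (2024) study the negative gradient on rejected responses. We know of no earlier sharp computational threshold in the mixing weight.

**Weighted likelihood.** Reducing policy improvement to maximum likelihood with nonnegative weights goes back to Dayan and Hinton (1997). Le Roux (2016) discusses the difficulty caused by negative weights. Our updates and their rate analysis follow the Frank–Wolfe method (Jaggi, 2013) and greedy mixture estimation (Li and Barron, 1999). The device of replacing normalization by a linear penalty appears in Silverman (1982). The new ingredient is the clipping lemma, which keeps the weights nonnegative outside the convex range.

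**Hardness.** Foster et al. (2025) and Rohatgi et al. (2025) prove computational lower bounds for softmax language models, for exploration and for misspecified imitation respectively. Encoding a periodic function of an inner product by quadratic thresholds follows Klivans and Sherstov (2009).

## 6 Discussion

For $C=2$ the thresholds take the following values.

| $\beta$ | $\lambda_{\rm cvx}$ | $\lambda_{\rm alg}$ | $\lambda_{\rm ind}$ |
|---|---|---|---|
| 0.1 | 0.833 | 0.898 | 0.906 |
| 0.5 | 0.500 | 0.586 | 0.637 |
| 1 | 0.333 | 0.382 | 0.447 |

The tractable part of the trade-off corresponds to moderate changes of the policy. At $\beta=0.1$ and $\lambda=\lambda_{\rm alg}$, Algorithm 1 keeps $\rho$ in about $[0.12,1.88]$, which is comparable to best-of-two sampling.

The results have three limitations. First, the lower bounds are worst-case, and their constants depend on the distance to the threshold. Second, for deep networks Theorem 4.1 is a reduction to SFT and does not say that SFT itself is easy. Third, for independent pairs the first threshold is exact, but the second is only located in $[\lambda_{\rm alg},\lambda_{\rm ind}]$. We report no experiments.

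## A Proofs for Theoretical Results

### A.1 Basic claims and proof of Theorem 3.1

For a real function $L(x,y)$, let $h_L$ be the margin $h_\rho$ of $\rho=e^{-L}/\pi_{\rm ref}$. Define

$$
\mathcal F(L)=\lambda\,\mathbb E_P\operatorname{sp}(-h_L)+(1-\lambda)\mathbb E_\mu L,
$$

so that $f_{{\rm Mix},\lambda}(\pi)=\mathcal F(L_\pi)$.

**Lemma A.1 (Monotonicity).** $\mathcal F$ is convex. If $P_l\le C\mu$ and $\lambda\le\lambda_{\rm cvx}$, it is nondecreasing in every coordinate.

*Proof.* With $k=(\pi_{{\rm ref},w}/\pi_{{\rm ref},l})^\beta$, we have $\operatorname{sp}(-h_L)=\log(e^{\beta L_l}+ke^{\beta L_w})-\beta L_l$. Hence

$$
\mathcal F(L)=\lambda\,\mathbb E_P\log\big(e^{\beta L_l}+ke^{\beta L_w}\big)+\sum_{x,y}\big((1-\lambda)\mu-\lambda\beta P_l\big)(x,y)\,L(x,y).
$$

The first term is convex and nondecreasing. The second is linear, with nonnegative coefficients when $\lambda\beta C\le1-\lambda$. ∎

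*Proof of Theorem 3.1.* Each $L_{\pi_W}(x,y)$ is a sum of log-sum-exp and linear functions of $W$, so it is convex. By Lemma A.1, $\mathcal F(L_{\pi_W})$ is convex. Each token contributes a gradient of norm at most $\sqrt2\Phi$. The ALRIGHT update is therefore an unbiased stochastic gradient of norm at most $M$.

We apply Shamir and Zhang (2013, Theorem 2). For a convex objective on a domain of diameter $D$, with gradient second moments at most $M^2$ and steps $a/\sqrt t$, it bounds the expected gap of the last iterate by $(D^2/a+aM^2)(2+\log T)/\sqrt T$. Take $D=2R$ and $a=D/M$. ∎

**Reduction to $C=2$.** For the lower bounds under Assumption 2.1, it suffices to construct instances with SFT distribution $(P_w+P_l)/2$ and objective

$$
\Psi=f_{\rm DPO}+2\kappa\beta f_{\rm SFT}.
$$

To restore a general $C$, place $\mu_0$ on a new prompt with zero features, uniform responses and a uniform reference. Then $f_{{\rm Mix},\lambda}=\lambda\Psi+(1-\lambda)(1-2/C)\,\mathbb E_{\mu_0}L_\pi$. Every $\pi_W$ minimizes the last term over all policies.

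### A.2 Proof of Theorem 3.2

Approximating the value of MAX-CUT within a fixed factor better than $16/17$ is NP-hard (Håstad, 2001). Every graph has a cut containing half its edges. It is therefore NP-hard to estimate, within $1/100$, the minimum fraction $u$ of uncut edges in a graph on $n$ vertices.

We have $0<\kappa<1$. Fix a rational $q\in(0,1)$ with $1-q>\kappa+q/4$. With binary tokens, only the difference of the two rows of $W$ matters. Write it as $(\xi_1,\xi_2,z)$ with $z\in\mathbb R^n$. The reference has parameter $(0,\log\frac q{1-q},0)$. At each prompt, the two responses are independent draws from the reference. The reward depends only on the first token, and ties are broken by a fair coin.

**Step 1: two anchor prompts.** At anchor $i\in\{1,2\}$, the first token has logit $\xi_i$ and the second has logit $0$. Anchor 1 prefers the first token $1$. At anchor 2 all comparisons are ties. Up to constants, their values of $\Psi$ are

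$$
\begin{aligned}
A_1&=\tfrac12\operatorname{sp}(-\beta\xi_1)+\kappa\beta\big(\operatorname{sp}(\xi_1)+\operatorname{sp}(-\xi_1)\big),\\
A_2&=q(1-q)\sum_\pm\operatorname{sp}\big(\pm\beta(\xi_2-\xi_2^*)\big)+2\kappa\beta\big(q\operatorname{sp}(-\xi_2)+(1-q)\operatorname{sp}(\xi_2)\big),
\end{aligned}
$$

where $\xi_2^*=\log\frac q{1-q}$. The average anchor loss $A(\xi)$ is strictly convex and coercive. Its minimizer is $\xi^*=(\xi_1^*,\xi_2^*)$, and $\xi_1^*>0$ because $A_1'(0)<0$.

**Step 2: a double well.** Let $N$ be an integer to be fixed later, and put $\tau=N\xi_1^*$. For $v\in\mathbb R^n$, create a prompt whose first token has logit $\xi_2+N\xi_1$. Its second token has logit $s=\langle v,z\rangle$ after a $1$, and logit $0$ after a $0$. The first token $0$ is preferred. Let $B(\xi,s)$ be the value of $\Psi$ on this prompt.

Below, $O(1)$ depends only on $q,\beta,\kappa$. Set $\xi=\xi^*$ and use $0\le\operatorname{sp}(t)-t_+\le\log2$. Responses starting with $0$ have $L=\tau+O(1)$. The two responses starting with $1$ have $L=O(1)$ and $L=|s|+O(1)$. A comparison costs $\beta(L_w-L_l)_+ +O(1)$. Up to $O(1)$, the contributions to $B$ are as follows.

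- Pairs with different first tokens contribute $\beta q(1-q)\big(\tau+(\tau-|s|)_+\big)$.
- Pairs with both first tokens $1$ contribute $\beta q^2|s|/4$.
- Pairs with both first tokens $0$ contribute nothing.
- SFT contributes $2\kappa\beta\big((1-q)\tau+q|s|/2\big)$.

Hence, for a constant $a_0$,

$$
B(\xi^*,\tau\omega)=\tau\big(a_0+\psi(\omega)\big)+O(1),\qquad \psi(\omega)=a_1(1-|\omega|)_+ +a_2(|\omega|-1)_+ .
$$

Here $a_2=\beta q(\kappa+q/4)>0$ and $a_1=\beta q(1-q)-a_2>0$.

**Step 3: encoding the graph.** Fix an integer $K\ge\max(a_1,a_2)/\min(a_1,a_2)$. Draw an edge $\{i,j\}$ uniformly. Then let $v$ be $(e_i-e_j)/2$, $e_i$ or $e_j$, with probabilities proportional to $1,K,K$.

The function $\psi$ is $\max(a_1,a_2)$-Lipschitz, and $\psi(\omega)\ge\min(a_1,a_2)\operatorname{dist}(\omega,\{\pm1\})$. So rounding every coordinate of $z/\tau$ to its nearest sign does not increase $\mathbb E_v\psi(\langle v,z/\tau\rangle)$. At a sign vector, vertex terms and cut edges cost $0$, and uncut edges cost $a_1$. Therefore

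$$
\inf_z\mathbb E_vB(\xi^*,\langle v,z\rangle)=\tau\Big(a_0+\frac{a_1u}{2K+1}\Big)+O(1).
$$

Some $z\in\{\pm\tau\}^n$ attains the right side.

**Step 4: choosing the weights.** Give the anchors total mass $1-\delta$ and the graph prompts mass $\delta$, so that $\Psi=(1-\delta)A+\delta\,\mathbb E_vB$. The function $B$ is $\Lambda$-Lipschitz in $\xi$ for some $\Lambda=O(N)$, uniformly in $s$.

Outside the ball $\|\xi-\xi^*\|\le1/\Lambda$, convexity gives $A(\xi)-A(\xi^*)\ge c'\|\xi-\xi^*\|$ for some $c'>0$. Choose a rational $\delta>0$ with $\delta\Lambda\le(1-\delta)c'$. Moving $\xi$ away from $\xi^*$ then lowers $\Psi$ by at most $\delta$. It follows that

$$
\inf\Psi=(1-\delta)A(\xi^*)+\delta\Big[\tau\Big(a_0+\frac{a_1u}{2K+1}\Big)+O(1)\Big].
$$

This holds over all $W$, and also over a ball of radius $O(\sqrt n)$ that contains the reference and the points $(\xi^*,z)$ with $z\in\{\pm\tau\}^n$.

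The objective value of a $\delta$-approximate minimizer thus determines $u$ within $O(1/\tau)$. Fix $N$ so that this error is below $1/100$, and then fix $\delta$. Neither choice depends on the graph. ∎

### A.3 Proof of Theorem 4.1

For a positive function $\rho$ and a policy $\pi$, define

$$
D(\rho)=\frac{\mathbb E_P\operatorname{sp}(-h_\rho)}{\kappa\beta C},\qquad J(\pi)=D(\rho_\pi)-\mathbb E_\mu\log\rho_\pi,\qquad \mathcal J(\rho)=D(\rho)+\mathbb E_\mu[\rho-1-\log\rho].
$$

Then $f_{{\rm Mix},\lambda}(\pi)=(1-\lambda)\big(J(\pi)+f_{\rm SFT}(\pi_{\rm ref})\big)$. The functional $\mathcal J$ is a relaxation of $J$ that needs no normalization.

**Lemma A.2 (Maximum principle).** If $\kappa>\frac12$, then $\mathcal J(\operatorname{clip}_{[\rho_-,\rho_+]}\rho)\le\mathcal J(\rho)$ for every positive $\rho$.

*Proof.* The function $c\mapsto\mathcal J(\min(\rho,e^c))$ is continuous and piecewise smooth. Let $S=\{\rho>e^c\}$, and let $h$ be the margin of $\min(\rho,e^c)$. The derivative in $c$ is

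$$
(e^c-1)\mu(S)-\frac1{\kappa C}\mathbb E_P\big[\sigma(-h)(\mathbf 1_{S,w}-\mathbf 1_{S,l})\big]. \tag{4}
$$

If the chosen response lies in $S$, it has the largest clipped value. Then $h\ge0$ and $\sigma(-h)\le\frac12$. Since $P_w\le C\mu$, expression (4) is at least $(e^c-\rho_+)\mu(S)$. So lowering the cap to $\rho_+$ does not increase $\mathcal J$.

For $\max(\rho,e^c)$, the derivative is again (4), now with $S=\{\rho<e^c\}$ and the corresponding margin. If the rejected response lies in $S$, then $h\ge0$. Since $P_l\le C\mu$, expression (4) is at most $(e^c-\rho_-)\mu(S)$. So raising the floor to $\rho_-$ does not increase $\mathcal J$. ∎

Let $\mathbb E_{\rm ref}$ denote expectation over $x\sim\mu$ and $y\sim\pi_{\rm ref}(\cdot|x)$. Pinsker's inequality gives

$$
|\mathbb E_\mu v-\mathbb E_{\rm ref}v|\le\sqrt{2\Delta}\qquad\text{whenever }0\le v\le2. \tag{5}
$$

Fix round $t$, and write $\rho=\rho_t$, $\nu=\nu_{h_\rho}$ and $\rho'=\min(\rho_{\pi_t},2)$. Rule (3) gives $0\le\nu\le2\mu$ and

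$$
\mathbb E_\nu v=\mathbb E_\mu v+\frac1{\kappa C}\mathbb E_P\big[\sigma(-h_\rho)(v_w-v_l)\big]. \tag{6}
$$

Let $\varepsilon_t$ be the excess SFT loss of $\pi_t$ on $\nu$, and let $J^*=\inf_\Pi J$. Put $g(\alpha)=\mathcal J((1-\alpha)\rho+\alpha\rho')$.

**Lemma A.3 (SFT supplies a descent direction).** We have $\mathcal J(\rho)-J^*\le-g'(0)+\varepsilon_t+2\Delta+\sqrt{2\Delta}$.

*Proof.* The functional $D$ is convex in $\log\rho$. Together with (6), this gives, for every $\pi\in\Pi$,

$$
J(\pi)\ge D(\rho)-\mathbb E_\mu\log\rho-\mathbb E_\nu\log(\rho_\pi/\rho).
$$

By the definition of $\varepsilon_t$,

$$
\mathcal J(\rho)-J^*\le\mathbb E_\mu\rho-1+\mathbb E_\nu\log(\rho_{\pi_t}/\rho)+\varepsilon_t. \tag{7}
$$

Put $b=\log(\rho_{\pi_t}/\rho')\ge0$, so that $2(e^b-1)=\rho_{\pi_t}-\rho'$. The Donsker–Varadhan inequality gives $\mathbb E_\mu b\le\Delta+\log\mathbb E_{\rm ref}e^b\le\Delta+\mathbb E_{\rm ref}(e^b-1)$. Using $\nu\le2\mu$, $\mathbb E_{\rm ref}\rho_{\pi_t}\le1$ and (5), we get

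$$
\mathbb E_\nu b\le2\Delta+\mathbb E_{\rm ref}(\rho_{\pi_t}-\rho')\le2\Delta+\sqrt{2\Delta}+1-\mathbb E_\mu\rho'.
$$

Since $\nu\ge0$, we also have $\mathbb E_\nu\log(\rho'/\rho)\le\mathbb E_\nu(\rho'/\rho-1)$. Substitute both bounds into (7). The claim follows because (6) gives

$$
-g'(0)=\mathbb E_\mu(\rho-\rho')+\mathbb E_\nu(\rho'/\rho-1).\qquad∎
$$

*Proof of Theorem 4.1.* For $\alpha\le\frac12$, put $v=(\rho'-\rho)/((1-\alpha)\rho+\alpha\rho')$. Then $|v|\le4/\rho_-$. Let $h$ be the margin at this $\alpha$. Since $\sigma'\le\frac14$ and $\kappa C>1$,

$$
g''(\alpha)=\frac{\mathbb E_P\big[\beta\sigma'(h)(v_w-v_l)^2+\sigma(-h)(v_w^2-v_l^2)\big]}{\kappa C}+\mathbb E_\mu v^2\le\Gamma:=\frac{16(\beta+2)}{\rho_-^2}.
$$

Let $\delta_t=\mathbb E\mathcal J(\rho_t)-J^*-\varepsilon-2\Delta-\sqrt{2\Delta}$. Lemmas A.2 and A.3 give

$$
\delta_{t+1}\le(1-\alpha_t)\delta_t+\Gamma\alpha_t^2/2 .
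$$

In round $0$ we have $-g'(0)=(\mathbb E_\nu-\mathbb E_\mu)(\rho'-1)\le1$, so $\delta_0\le1\le\Gamma/2$. If $\delta_t\le2\Gamma/(t+4)$, then

$$
\delta_{t+1}\le\frac{2\Gamma(t+3)}{(t+4)^2}\le\frac{2\Gamma}{t+5}.
$$

Hence $\delta_T\le2\Gamma/(T+4)$.

Finally, let $Z_x$ be the normalizer of $\hat\pi(\cdot|x)$. It cancels in $D$. By $\log Z_x\le Z_x-1$ and (5),

$$
J(\hat\pi)=D(\rho_T)-\mathbb E_\mu\log\rho_T+\mathbb E_\mu\log Z_x\le\mathcal J(\rho_T)+\sqrt{2\Delta}.
$$

Multiplying the resulting bound on $\mathbb EJ(\hat\pi)-J^*$ by $1-\lambda$ proves the theorem. ∎

### A.4 Proof of Theorem 4.2

We first show that one negative weight suffices for hardness. A *template* consists of a finite set $\mathcal A$ of answers, a positive reference distribution $r$ on $\mathcal A$, coefficients $\gamma_w,\gamma_l\ge0$, two laws $P^0,P^1$ on ordered pairs of answers, and a number $q\in(0,1)$. For $p\in(0,1]^{\mathcal A}$, define

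$$
\operatorname{cost}(p;w,l)=\operatorname{sp}\Big(-\beta\log\frac{p_wr_l}{p_lr_w}\Big)-\gamma_w\log p_w-\gamma_l\log p_l\ \ge0 .
$$

Let $F^i(p)=\mathbb E_{P^i}\operatorname{cost}(p;w,l)$ and $F=(1-q)F^0+qF^1$.

**Lemma A.4 (Hiding a parity).** Suppose $F$ attains its minimum over positive probability vectors at $p^*$, and $\partial F^1/\partial p_b(p^*)>0$ for some $b\in\mathcal A$. Then minimizing the expected cost is LPN-hard, on instances where the law of the pair at every prompt is a mixture of $P^0$ and $P^1$.

*Proof.* **Constants.** Let $p'$ be $p^*$ with its $b$-th entry divided by $1+\zeta$. Fix $\zeta>0$ small enough that $F^1(p')<F^1(p^*)$. Then fix $\eta>0$ small enough that, for some $c>0$,

$$
(1-q)\big[(1-\eta)F^0(p^*)+\eta F^0(p')\big]+q\big[(1-\eta)F^1(p')+\eta F^1(p^*)\big]\le F(p^*)-3c. \tag{8}
$$

**Data.** Draw a type $i\sim\mathrm{Bern}(q)$ and an LPN sample $(u,o)$ with noise rate $\eta$. The prompt is $x=(u,o\oplus i)\in\{0,1\}^{n+1}$, and the pair is drawn from $P^i$. Let $k(x)$ be the integer inner product of $x$ with $(s,1)$. Conditionally on $i$, the parity of $k(x)$ equals $i$ with probability $1-\eta$.

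The vocabulary consists of $\mathcal A$, an end token $\mathtt E$, and extra tokens $\mathtt t_1,\dots,\mathtt t_{n+1}$. Answer $a$ is the response $(a,\mathtt E)$, and the reference gives it probability $r_a$.

The features have three orthogonal blocks. One coordinate marks the empty prefix. The prefix $b$ carries all multilinear monomials of degree at most two in $x$. One further coordinate marks every other prefix.

**A good output layer.** Choose the following logits.

- At the empty prefix, answer $a$ has logit $\log p_a^*$.
- After every first token, $\mathtt E$ has logit $0$.
- After $b$, each $\mathtt t_j$ with $j$ odd has logit $\log\zeta-n(k(x)-j)^2$.
- All other logits are $-n$.

These logits are linear in the features, and $\|W\|_F\le n^4$ for large $n$. Uniformly in $x$, the vector of answer probabilities is $p^*+o(1)$ when $k(x)$ is even and $p'+o(1)$ when it is odd. By (8), the best cost in $\Pi_{\rm out}$ is at most $F(p^*)-2c$ for large $n$.

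**The distinguisher.** Let $M$ be $F(p^*)$ divided by the smallest positive probability of a pair under $(1-q)P^0+qP^1$. Every positive $p$ with $\sum_ap_a\le1$ satisfies

$$
\mathbb E\min\big(\operatorname{cost}(p;w,l),M\big)\ge F(p^*) \tag{9}
$$

under this mixture. If some pair in the support costs at least $M$, this follows from nonnegativity. Otherwise the left side equals $F(p)$, and normalizing $p$ does not increase $F$.

Given samples that are either LPN or uniform, generate data as above and run the learner. Generate one more example, and accept with probability $\min(\operatorname{cost},M)/M$. Charge $M$ if the learner does not produce valid positive answer probabilities in time.

For uniform samples, the type is independent of the prompt. By (9), we then accept with probability at least $F(p^*)/M$. For LPN samples, a learner with expected gap at most $c$ makes us accept with probability at most $(F(p^*)-c)/M$. The advantage is at least the constant $c/M$. ∎

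*Proof of Theorem 4.2.* First suppose $\kappa>0$, and take $\gamma_w=\gamma_l=\kappa\beta$. We construct templates with $(P^i_w+P^i_l)/2=r$ for both $i$. The expected cost is then $\Psi$, and $\Delta=0$.

On probability vectors, $F^0(p)$ equals $2\kappa\beta\,\mathcal J(p/r)$ plus a constant. Here $\mathcal J$ is formed from $P^0$ on a single prompt with $C=2$. It is strictly convex and coercive in $\log\rho$. Its minimizer is therefore the unique solution of

$$
2\kappa r_a(\rho_a-1)=\sum_lP^0(a,l)\,\sigma(-h_{al})-\sum_wP^0(w,a)\,\sigma(-h_{wa})\qquad(a\in\mathcal A), \tag{10}
$$

where $h_{wl}=\beta\log(\rho_w/\rho_l)$. Summing (10) over $a$ shows that $p^0=r\rho$ is a probability vector. So $p^0$ is the unique minimizer of $F^0$.

The function $F^0$ diverges at the boundary of the simplex, and $F^1\ge0$. Hence minimizers of $F$ exist and tend to $p^0$ as $q\to0$. It is therefore enough to check that $\partial F^1/\partial\log p_b>0$ at $p^0$.

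**Case $0<\kappa<\kappa_0$.** Take answers $a,b$ with $r_b=\delta$, and draw the two responses independently. Under $P^0$, $b$ beats $a$. Under $P^1$, $a$ beats $b$. With $h=h_{ba}$, equation (10) reads

$$
\kappa(\rho_b-1)=(1-\delta)\sigma(-h),\qquad\kappa(\rho_a-1)=-\delta\sigma(-h).
$$

As $\delta\to0$, we get $\rho_a\to1$ and $\rho_b\to\bar\rho$, the unique root of $\kappa\rho+\sigma(\beta\log\rho)=1+\kappa$. Since $\kappa<\kappa_0$, the left side exceeds $1+\kappa$ at $\rho=1/\kappa$. So $\bar\rho<1/\kappa$, and hence $\sigma(\beta\log\bar\rho)>\kappa$. For small $\delta$,

$$
\partial F^1/\partial\log p_b=2\beta\delta\big((1-\delta)\sigma(h)-\kappa\big)>0.
$$

**Case $\kappa=0$.** Use the same two laws with $\delta=q=\frac12$ and $\gamma_w=\gamma_l=0$. The function $F$ is even and convex in $\log(p_a/p_b)$, so $p^*$ is uniform. The derivative of $F^1$ in $p_b$ is positive. This completes part (b).

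**Case $\frac12<\kappa<\kappa_*$.** For an integer $K\ge2$, let $z\in(0,\frac12)$ solve

$$
z=\sigma\Big(-\frac\beta K\log\frac{\kappa+z}{\kappa-z}\Big).
$$

A solution exists by the intermediate value theorem, and $z\to\frac12$ as $K\to\infty$. Let $\rho_0<\dots<\rho_K$ be the geometric progression from $1-z/\kappa$ to $1+z/\kappa$. By (2), we can fix $K$ so that

$$
\sigma\big(\beta\log(\rho_K/\rho_0)\big)>\kappa. \tag{11}
$$

Take answers $0,\dots,K$. For $1\le k\le K$, let $P^0$ put mass $m_k$ on the comparison $k\succ k-1$, where

$$
m_{k+1}(\rho_k-\rho_0)=m_k(\rho_K-\rho_k)\qquad(1\le k<K). \tag{12}
$$

These equations determine positive masses summing to one. With $m_0=m_{K+1}=0$, they also hold for $k=0$ and $k=K$.

Put $r_k=(m_k+m_{k+1})/2$. Every comparison has $\sigma(-h)=z$, so (10) reads

$$
\kappa(m_k+m_{k+1})(\rho_k-1)=z(m_k-m_{k+1}).
$$

This is exactly (12). Hence $p^0=r\rho$.

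Now split answer $K$ into equal copies that share the mass $m_K$. Equation (10) still holds with the value $\rho_K$ on each copy. Use enough copies that one of them, $b$, satisfies $r_b\le r_0$.

Let $P^1$ put mass $2r_b$ on the comparison $0\succ b$. Put its remaining mass on independent pairs drawn from the normalization of $r-r_b(\mathbf 1_0+\mathbf 1_b)$. Then $(P^1_w+P^1_l)/2=r$, and $b$ appears only as the loser against $0$. By (11),

$$
\partial F^1/\partial\log p_b=2\beta r_b\Big(\sigma\big(\beta\log(\rho_K/\rho_0)\big)-\kappa\Big)>0 .
$$

Since $\kappa_0>\frac12$, the three cases cover $0\le\kappa<\kappa_*$. This proves part (a). ∎

### A.5 Proof of Theorem 4.3

(a) Since $\kappa\ge1$, rule (3) is always valid. Start from $L_0=L_\pi$ for any $\pi\in\Pi$. In round $t$, obtain $\pi_t$ by running the learner on $\nu_h$ with $h=h_{L_t}$. Set $L_{t+1}=(1-\alpha_t)L_t+\alpha_tL_{\pi_t}$, where $\alpha_t=2/(t+2)$.

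By (6), the derivative of $\mathcal F$ at $L_t$ in direction $v$ is $(1-\lambda)\mathbb E_{\nu_h}v$. The second derivative along the update is at most $\lambda(2B)^2/4$. Put $\delta_t=\mathbb E\mathcal F(L_t)-\inf_\Pi f_{{\rm Mix},\lambda}-(1-\lambda)\varepsilon$. Convexity of $\mathcal F$ gives

$$
\delta_{t+1}\le(1-\alpha_t)\delta_t+\lambda B^2\alpha_t^2/2 .
$$

Since $\alpha_0=1$, induction gives $\delta_T\le2\lambda B^2/(T+2)$.

The function $L_T$ is a convex combination of the $L_{\pi_t}$. Let $\hat\pi$ be the mixture of the $\pi_t$ with the same weights. Jensen's inequality gives $L_{\hat\pi}\le L_T$ pointwise. By Lemma A.1, $f_{{\rm Mix},\lambda}(\hat\pi)\le\mathcal F(L_T)$.

(b) Theorem 4.2 covers $\lambda=1$, so let $0<\kappa<1$ and $\gamma_w=\gamma_l=\kappa\beta$. Let $P^0$ be the single comparison $b\succ a$, and let $P^1$ be the single comparison $a\succ b$. As $r_a/r_b\to\infty$, the minimizer $p^0$ of $F^0$ tends to the uniform vector. At $p^0$,

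$$
\partial F^1/\partial\log p_b=\beta\,\sigma\Big(\beta\log\frac{p^0_br_a}{p^0_ar_b}\Big)-\kappa\beta\ \longrightarrow\ \beta(1-\kappa)>0 .
$$

Fix a large ratio $r_a/r_b$, then a small $q$, and apply Lemma A.4.

(c) Use the same two comparisons, with $r$ uniform, $q=\frac12$, $\gamma_w=(1-\lambda)/\lambda$ and $\gamma_l=0$. The expected cost is $f_{{\rm Mix},\lambda}/\lambda$ for $\mu=P_w$. The function $F$ is even and convex in $\log(p_a/p_b)$, so $p^*$ is uniform. The function $F^1$ has a positive derivative in $p_b$, so Lemma A.4 applies. ∎
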